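# Breaking Symmetry Cheaply: Polynomial-Time Node Individualization with Subexponential Overhead and Constant-Size Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks (GNNs) become universal when their nodes are individualized, that is, given labels that break symmetries. This has a statistical price. One graph turns into many labeled graphs, and their number multiplies the VC dimension. For the polynomial-time schemes proposed so far, this overhead is exponential or factorial in the number $n$ of nodes. We show that exponential overhead is avoidable: a deterministic polynomial-time scheme makes message-passing GNNs universal with overhead $2^{o(n)}$ on every graph. For networks with the power of the folklore $2$-dimensional Weisfeiler-Leman test, we obtain the same guarantee with labels of a constant number of bits and a single forward pass. Independent random labels cannot do this. With $o(\log n)$ bits, networks of any fixed order need $\exp(n^{\Omega(1)})$ passes. Both schemes rest on a decomposition theorem for stable Weisfeiler-Leman colorings.

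## 1 Introduction

Message-passing GNNs distinguish exactly the graphs that the $1$-dimensional Weisfeiler-Leman test ($1$-WL) distinguishes (Morris et al. 2019; Xu et al. 2019). Higher-order networks distinguish more, but no fixed level of the WL hierarchy handles all graphs (Cai, Fürer, and Immerman 1992). The usual remedy is to give each node an identifier before running the network (Murphy et al. 2019; Dasoulas et al. 2020; Abboud et al. 2021).

Identifiers restore universality, but isomorphic inputs no longer look alike, so the network has to learn that they are the same. Pellizzoni et al. (2024) measured this effect by VC dimension and designed schemes to reduce it. The relevant quantity is the number of non-isomorphic labeled graphs that a scheme can produce from one graph. We call it the *overhead*.

Arbitrary identifiers have overhead $n!$. Dasoulas et al. (2020) reduce this to a product of factorials, and they remark that an exponential number of labelings seems hard to avoid. Schemes that follow a branch of an individualization-refinement tree (Franks et al. 2023) do well on most graphs, but these trees have $2^{\Omega(n)}$ leaves on some graphs without symmetries (Neuen and Schweitzer 2018). A canonical ordering has overhead $1$, but no polynomial-time algorithm for it is known. This leaves two questions about efficient schemes. Must their overhead be exponential? Must their labels grow with the graph?

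**Present Work.** We answer both questions negatively, the first for message-passing networks and the second for networks on node pairs.

The main tool is a dichotomy for a stable WL coloring with a large color class. Either some large class can be cut into blocks by supplying little information, or the graph falls into parts that do not interact. In the first case we pay for the information. In the second we treat the parts separately and pay nothing for the symmetries among them.

**Key Contributions.**

1. We give a polynomial-time scheme that makes message-passing GNNs universal with overhead $\exp(O(n/2^{(\log n)^c}))$, for a constant $c>0$.
2. We give a polynomial-time scheme with the same overhead and $128$-bit labels, after which the folklore $2$-WL identifies every graph.
3. We prove three limits. The $1$-WL needs $\Omega(\log n)$ bits for such identification. Short random labels need $\exp(n^{\Omega(1)})$ passes. A componentwise scheme with overhead $\exp(n^{1-\varepsilon})$ would put graph isomorphism in P.

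## 2 Related Work

Relational pooling averages over node orderings (Murphy et al. 2019), and CLIP takes a maximum over colorings (Dasoulas et al. 2020). The analyses of random node features by Sato, Yamada, and Kashima (2021), Abboud et al. (2021), and Gonon, Meyer-Brandis, and Weber (2026) rely on the features being distinct, locally or globally. Franks et al. (2023) place such methods in the individualization-refinement framework. Morris et al. (2023) relate the VC dimension of GNNs to the number of WL classes, and Pellizzoni et al. (2024) study it under individualization.

Several of our techniques have precedents in isomorphism testing. Goldberg (1983) combined individualization with splitting into independent parts to obtain a $2^{O(n)}$-time test. Zemlyachenko's valence reduction individualizes nodes until group-theoretic canonization applies (Zemlyachenko, Korneenko, and Tyshkevich 1985; Babai and Luks 1983). Within polynomial time, that approach bounds the overhead by $n^{\varepsilon n}$ for each fixed $\varepsilon>0$. We reduce the sizes of the color classes, which allows the parameter to grow with $n$.

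Our Lemma 8 adapts the argument of Babai (1981) on distinguishing numbers of primitive coherent configurations. Coloring a block through its points is familiar from imprimitive permutation groups (Seress 1996; Duyan, Halasi, and Maróti 2018). Here the coloring must also be readable by the WL test, and no group is available.

## 3 Preliminaries

### Notation and Background

A *graph* $G$ is a finite node set $V$ with a label on every ordered pair of nodes. The labels of the pairs $(v,v)$ are the node labels, and they differ from all other labels. This covers directed graphs and edge features. We write $(G,x)$ for $G$ with $x(v)$ appended to the label of each node $v$, and $G[C]$ for the subgraph induced by $C$. An ordering of $V$ turns $G$ into a matrix of labels. We identify a binary relation with its $0/1$ matrix.

### Weisfeiler-Leman Algorithm

The $1$-WL repeatedly recolors each node by its color and the multiset of its neighbors' colors, paired with the edge labels. The folklore $2$-dimensional test ($2$-FWL) colors ordered pairs. It starts from the labels of $(u,v)$ and $(v,u)$ and iterates

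$$c^{(t+1)}(u,v)=\Big(c^{(t)}(u,v),\ \{\!\!\{(c^{(t)}(u,w),c^{(t)}(w,v)) : w\in V\}\!\!\}\Big).$$

A test *distinguishes* two graphs if their color histograms differ in some round. It *identifies* $G$ if it distinguishes $G$ from every graph not isomorphic to $G$.

The stable color classes of the $2$-FWL are the *basis relations*. Those on the diagonal partition $V$ into *fibers*. A matrix or relation is *definable* if it is constant on every basis relation. We use the following standard facts (Chen and Ponomarenko 2019).

- Each basis relation lies in $X\times Y$ for two fibers $X,Y$, and it has constant row sums and constant column sums there.
- Definable matrices are closed under linear combinations, products, transposition, and entrywise functions. Hence compositions, distances, connected components, and equality of rows are definable.
- A definable matrix maps vectors that are constant on fibers to vectors that are constant on fibers.
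- Adding node labels refines the basis relations.
- The basis relations can be computed, and numbered in an isomorphism-invariant way, in polynomial time.

### Graph Neural Networks and Individualization

On any finite set of graphs, message-passing GNNs can approximate exactly the functions that are constant on $1$-WL classes (Morris et al. 2019; Xu et al. 2019). The same holds for the networks of Maron et al. (2019), called PPGNs, and the $2$-FWL.

An *individualization scheme* receives $G$ as a matrix, in an arbitrary node order, and outputs a labeled graph $(G,x)$. Its *overhead* $\omega(n)$ is the largest number of isomorphism types of outputs for one $n$-node graph, over all input orders and all random choices. Permuting the input at random makes any scheme equivariant in distribution without changing its overhead.

## 4 Individualization with Subexponential Overhead

A *block system* of a fiber $X$ is a definable equivalence relation on $X$ with $b\ge 2$ classes, the *blocks*. All blocks have the same size $s=|X|/b$. Two kinds of block systems are cheap to break.

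- A block system is *short* if $b\le 2|X|^{15/16}$, or equivalently $b\le 2^{16}s^{15}$.
- It is *spread* if there are a fiber $Y$ with $|Y|\le|X|$ and a definable matrix $M\in\{0,\dots,n^2\}^{X\times Y}$ with two properties. First, two rows are equal exactly when their nodes lie in the same block. Second, if $M$ has $p$ distinct columns, then any two of them differ on at least $\max(b,p)^{1/4}$ blocks.

A *splitting* is a definable equivalence relation $\sim$ on $V$, with at least two classes, such that the label of each pair $u\not\sim v$ depends only on the fibers of $u$ and $v$. Its *parts* are the subgraphs induced by the classes, with the fiber numbers of $G$ added as node labels.

**Theorem 1.** Let $d\ge1$, and let $G$ have a fiber with more than $d^2$ nodes. Then $G$ has a splitting, or some fiber with more than $d$ nodes has a short or spread block system. One such object, with its matrix $M$ in the spread case, can be found in polynomial time by an isomorphism-invariant rule.

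Breaking a short or spread block system takes $O(|X|^{19/20})$ bits of choices, so large fibers cost little per node. Once all fibers are small, the rest of the ordering can be computed canonically.

**Theorem 2.** For every $d\ge1$ there is a deterministic scheme that assigns the identifiers $1,\dots,n$, runs in time $n^{O(1)}\,2^{(\log 2d)^{O(1)}}$, and has overhead $\exp(O(n\,d^{-1/20}))$. All implied constants are absolute. In particular, for some $c>0$ there is a polynomial-time scheme with

$$\omega(n)=\exp\!\big(O(n/2^{(\log n)^{c}})\big).$$

**Corollary 3.** Let $\mathcal G$ be a class of $n$-node graphs with $m$ isomorphism types. With this scheme, message-passing GNNs approximate every invariant function on $\mathcal G$ in one forward pass, and their VC dimension is at most $m\cdot 2^{o(n)}$.

Indeed, the $1$-WL identifies graphs with unique identifiers. The networks can therefore approximate any function of the isomorphism type of the output, and there are at most $m\,\omega(n)$ such types. For comparison, every model that is universal on $\mathcal G$ has VC dimension at least $m$.

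## 5 Labels of Constant Size

Theorem 2 still writes $\log n$ bits on each node. For networks on pairs this is unnecessary.

**Theorem 4.** There is a deterministic polynomial-time scheme with labels of $128$ bits such that the $2$-FWL identifies every output $(G,x)$. Its overhead is $\exp(O(n/2^{(\log n)^{c}}))$.

Hence Corollary 3 also holds for PPGNs with these labels. The difficulty is that one node may take part in $\log n$ nested block systems. We store the information for each system in the *sums* of the labels over its blocks. The adjustment per node decays polynomially in the block size, so the adjustments add up to a constant. We have not optimized this constant.

### Limits of Individualization

In Theorem 4, the $2$-FWL cannot be replaced by the $1$-WL.

**Proposition 5.** Let $G$ be a disjoint union of $n/3$ triangles. If the $1$-WL identifies $(G,x)$, then $x$ needs at least $\frac13\log_2(n/3)$ bits per label.

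Nor can the computed labels be replaced by random ones. Below, $k$-WL denotes the test that corresponds to the bijective game with $k$ pebbles (Hella 1996), so the $2$-FWL is the case $k=3$.

**Proposition 6.** For each $k\ge2$ there is an $\varepsilon>0$ with the following property. For infinitely many $n$ there are non-isomorphic $n$-node graphs such that, under independent uniform labels of at most $\varepsilon\log_2 n$ bits, the laws of their $k$-WL classes have total variation distance at most $\exp(-\varepsilon n^{2/3})$.

Telling these graphs apart with constant advantage thus takes $\exp(\Omega(n^{2/3}))$ independent passes.

Finally, call a deterministic scheme with unique identifiers *componentwise* if the order it induces on a connected component depends only on $n$ and on the input matrix of that component. Theorem 2 can be applied in this way, with the same bound.

**Proposition 7.** If a componentwise polynomial-time scheme has overhead $\exp(O(n^{1-\varepsilon}))$ for some $\varepsilon>0$, then graph isomorphism is in P.

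Theorem 2 gives $\log\omega(n)\le n^{1-o(1)}$. For componentwise schemes, the exponent therefore cannot be lowered by a constant without a polynomial-time isomorphism test.

## 6 Conclusion

Efficient node individualization needs neither exponential overhead nor, for networks on pairs, labels that grow with the graph. Our bounds concern the labeling step and the VC dimension. They do not bound the size of the network, which must be large for most target functions. We leave open the best overhead of unrestricted polynomial-time schemes, and whether one bit per node suffices in Theorem 4.

## References

- Abboud, R.; Ceylan, İ. İ.; Grohe, M.; and Lukasiewicz, T. 2021. The surprising power of graph neural networks with random node initialization. *IJCAI*.
- Babai, L. 1981. On the order of uniprimitive permutation groups. *Annals of Mathematics* 113.
- Babai, L. 2016. Graph isomorphism in quasipolynomial time. *STOC*.
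- Babai, L. 2019. Canonical form for graphs in quasipolynomial time. *STOC*.
- Babai, L., and Luks, E. M. 1983. Canonical labeling of graphs. *STOC*.
- Cai, J.; Fürer, M.; and Immerman, N. 1992. An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12.
- Chen, G., and Ponomarenko, I. 2019. *Coherent Configurations*. Central China Normal University Press.
- Dasoulas, G.; Dos Santos, L.; Scaman, K.; and Virmaux, A. 2020. Coloring graph neural networks for node disambiguation. *IJCAI*.
- Duyan, H.; Halasi, Z.; and Maróti, A. 2018. A proof of Pyber's base size conjecture. *Advances in Mathematics* 331.
- Erdős, P. 1945. On a lemma of Littlewood and Offord. *Bulletin of the AMS* 51.
- Franks, B. J.; Anders, M.; Kloft, M.; and Schweitzer, P. 2023. A systematic approach to universal random features in graph neural networks. *TMLR*.
- Goldberg, M. K. 1983. A nonfactorial algorithm for testing isomorphism of two graphs. *Discrete Applied Mathematics* 6.
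- Gonon, L.; Meyer-Brandis, T.; and Weber, N. 2026. Universality and approximation rates of graph neural networks with random features. arXiv:2607.26699.
- Hella, L. 1996. Logical hierarchies in PTIME. *Information and Computation* 129.
- Maron, H.; Ben-Hamu, H.; Serviansky, H.; and Lipman, Y. 2019. Provably powerful graph networks. *NeurIPS*.
- Morris, C.; Geerts, F.; Tönshoff, J.; and Grohe, M. 2023. WL meet VC. *ICML*.
- Morris, C.; Ritzert, M.; Fey, M.; Hamilton, W. L.; Lenssen, J. E.; Rattan, G.; and Grohe, M. 2019. Weisfeiler and Leman go neural: Higher-order graph neural networks. *AAAI*.
- Murphy, R.; Srinivasan, B.; Rao, V.; and Ribeiro, B. 2019. Relational pooling for graph representations. *ICML*.
- Neuen, D., and Schweitzer, P. 2018. An exponential lower bound for individualization-refinement algorithms for graph isomorphism. *STOC*.
- Pellizzoni, P.; Schulz, T. H.; Chen, D.; and Borgwardt, K. 2024. On the expressivity and sample complexity of node-individualized graph neural networks. *NeurIPS*.
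- Sato, R.; Yamada, M.; and Kashima, H. 2021. Random features strengthen graph neural networks. *SDM*.
- Seress, Á. 1996. The minimal base size of primitive solvable permutation groups. *Journal of the London Mathematical Society* 53.
- Seress, Á. 2003. *Permutation Group Algorithms*. Cambridge University Press.
- Xu, K.; Hu, W.; Leskovec, J.; and Jegelka, S. 2019. How powerful are graph neural networks? *ICLR*.
- Zemlyachenko, V. N.; Korneenko, N. M.; and Tyshkevich, R. I. 1985. Graph isomorphism problem. *Journal of Soviet Mathematics* 29.

# Appendix

## Proof of Theorem 1

Call a fiber *large* if it has more than $d$ nodes. For each large fiber $X$ we inspect the following equivalence relations, whenever they have at least two classes.

1. One maximal block system $E_X$. To find it, start from equality and go through the basis relations on $X$ in order. Add a relation whenever the generated equivalence relation still has at least two classes.
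2. The connected components of each basis relation on $X$, ignoring directions.
3. The classes of equal rows of each basis relation $R\subseteq X\times Y$ with $|Y|\le|X|$.

We test each of them for being short. We also test the first kind for being spread with the matrix $M$ of Lemma 8, and the third kind with $M=R$. These tests take polynomial time and have an invariant order, and we output the first success. From now on assume that all of them fail. We will construct a splitting.

Write $b_X$ and $s_X$ for the number and size of the blocks of $E_X$. Since $E_X$ is not short,

$$b_X>2|X|^{15/16},\qquad s_X<\tfrac12|X|^{1/16},\qquad b_X>2^{16}.\tag{1}$$

### One Fiber

**Lemma 8.** Let $X$ be large, and let $T\subseteq X^2\setminus E_X$ be a basis relation. Then:

(a) $T$ meets $B\times B'$ for all distinct blocks $B,B'$ of $E_X$;

(b) the row sums of $T$ are at least $|X|/(2s_X^2)$;

(c) ignoring directions, $T$ is connected and has diameter at most $6s_X^2$.

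Consequently, every block system of $X$ is contained in $E_X$.

*Proof.* Drop the subscript $X$. Consider the relations $E\circ S\circ E$, where $S$ is a basis relation on $X$. If $S'$ meets $E\circ S\circ E$, then $S$ meets $E\circ S'\circ E$. Both relations are definable, so each contains the other. Hence these relations partition $X^2$. Number them, and let $M(u,v)$ be the number of the one containing $(u,v)$.

The matrix $M$ is definable. Its rows are equal exactly within blocks, and so are its columns. We regard it as a $b\times b$ matrix. Every definable matrix that is constant on pairs of blocks is an entrywise function of $M$.

Let $D(B,B')$ be the number of blocks on which the columns $B$ and $B'$ differ. This is a metric and a function of $M(B,B')$. Let $\delta$ be its smallest positive value, attained where $M$ has the value $\mu$. Since the test for being spread failed, $\delta^4<b$.

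Join two blocks if $M$ has the value $\mu$ on them in either direction. This graph is connected because $E$ is maximal, and its distances are a function of $M$. On a shortest path $B_0,\dots,B_r$ with $r\ge1$, every $B_i$ has different distances to $B_0$ and to $B_1$. So $r+1\le D(B_0,B_1)=\delta$. By the triangle inequality, $D\le\delta^2$ everywhere.

Suppose that the most frequent value of $M$ occurs $b-h$ times in each row. For a fixed $B$ and any row $C$, at least $h$ columns $B'$ have $M(C,B')\ne M(C,B)$. Averaging over $B'$ gives $h\le\delta^2<\sqrt b$.

The most frequent value therefore covers more than half of all pairs. Its complement $F$ is reflexive and symmetric, with $h$ entries per row. The relation $F\circ F$ contains $F$, is a union of value classes of $M$, and has at most $h^2<b$ entries per row. Thus $F\circ F=F$. So $F$ is an equivalence relation, and $F=E$ by maximality. This proves (a).

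By (a), at least $b-1$ pairs of $T$ leave each block. The row sums are therefore at least $(b-1)/s\ge|X|/(2s^2)$, which is (b).

By (b), $T$ has at most $2s^2$ components. If it had two or more, they would form a short block system by (1). So $T$ is connected. On a shortest path, the closed neighborhoods of every third node are disjoint, which gives the diameter bound in (c).

Finally, a basis relation inside a block system is disconnected, so it lies in $E$. ∎

### Two Fibers

In this subsection, the blocks of a large fiber $X$ are those of $E_X$. A *link* between large fibers $X$ and $Y$ is a definable relation $\bigcup_B B\times\beta(B)$, where $\beta$ is a bijection from the blocks of $X$ to the blocks of $Y$.

Transposes and compositions of links are links. By Lemma 8(a), the only link from $X$ to itself is $E_X$. So two fibers have at most one link, being linked is an equivalence relation, and links compose consistently.

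**Lemma 9.** Let $X,Y$ be large, and let $R\subseteq X\times Y$ be a basis relation with $R\circ R^{\top}\subseteq E_X$. Then $R$ is contained in a link.

*Proof.* Each $y\in Y$ has all its $R$-neighbors in one block $f(y)$ of $X$. The map $f$ is onto, and its level sets form a block system of $Y$. By Lemma 8, each level set lies in a block of $Y$.

Hence all neighbors of a block $B$ of $X$ lie in one block $\beta(B)$ of $Y$. The map $\beta$ is onto because every $y$ has a neighbor. Its level sets give a block system of $X$ that contains $E_X$, so $\beta$ is injective. Thus $E_X\circ R\circ E_Y$ is a link. ∎

**Lemma 10.** Let $X,Y$ be large. Every basis relation $R\subseteq X\times Y$ is contained in a link or covers more than half of $X\times Y$.

*Proof.* Suppose that neither holds. By transposing, assume $|Y|\le|X|=N$. Put $\sigma=\max(s_X,s_Y)$, so that $N>2^{16}\sigma^{16}$ by (1).

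Let $\kappa$ be the column sum of $R$. The row sum is at most $\kappa$, so $R\circ R^\top$ has at most $\kappa^2$ entries per row. By Lemma 9, it contains a basis relation outside $E_X$. Lemma 8(b) gives

$$\kappa^2\ge N/(2\sigma^2).$$

Write $R_y\subseteq X$ for the column of $y$. Take $y,y'$ with $R_y\ne R_{y'}$, and let $T$ be the basis relation containing $(y,y')$. The number $e=|R_y\setminus R_{y'}|=|R_{y'}\setminus R_y|$ is positive and depends only on $T$. We claim that $e\ge\kappa/(12\sigma^2)$.

*Case $T\subseteq E_Y$.* For $u\in R_y$, count the $T$-neighbors $z$ of $y$ with $u\notin R_z$. This count is the same for all $u\in R_y$, because $R$ is a basis relation. It is positive for some $u$, and hence for all. The node $y$ has at most $\sigma$ such neighbors, and each misses $e$ elements of $R_y$. So $\kappa\le\sigma e$.

*Case $T\not\subseteq E_Y$.* The density of $R$ is at most $1/2$, so the mean of $|R_y\cap R_z|$ over $z\in Y$ is at most $\kappa/2$. Some $z$ thus has $|R_y\setminus R_z|\ge\kappa/2$. By Lemma 8(c), $z$ is at most $6\sigma^2$ steps from $y$ along $T$. So $\kappa/2\le6\sigma^2e$, and the claim follows.

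The rows of $R$ are not all equal, since every column is nonempty and $R\ne X\times Y$. The classes of equal rows therefore form a block system, and they have size at most $\sigma$ by Lemma 8. Two distinct columns differ on at least $2e/\sigma\ge\kappa/(6\sigma^3)$ of these classes. Moreover,

$$\Big(\frac{\kappa}{6\sigma^3}\Big)^4\ge\frac{N^2}{5184\,\sigma^{16}}>N .$$

There are at most $N$ row classes and at most $N$ columns. So this block system is spread, contrary to our assumption. ∎

At most one basis relation can cover more than half of $X\times Y$. Hence, for large $X$ and $Y$:

$$\text{the pairs of }X\times Y\text{ that lie in no link form a single basis relation.}\tag{2}$$

### The Splitting

Let $X_0$ be the first fiber with more than $d^2$ nodes, and let $\mathcal L$ be the set of fibers linked to it. They all have the same number $b$ of blocks, and $b>2d\ge d+1$ by (1).

Let $X\in\mathcal L$, and let $Y$ be a fiber that is not large. We show that $X\times Y$ is a single basis relation. Otherwise, take a basis relation $R\subsetneq X\times Y$ and subtract its density from every entry. The resulting matrix $\tilde R$ is nonzero and has zero row and column sums.

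By (2), $\tilde R\tilde R^\top=\alpha J+A$, where $J$ is the all-ones matrix and $A$ is definable and supported on $E_X$. The left side is nonzero and has zero row sums, so $A\neq0$. Since $A$ is definable, each of its $b$ diagonal blocks is nonzero. Therefore

$$|Y|\ge\operatorname{rank}(\tilde R\tilde R^\top)\ge b-1>d,$$

a contradiction.

Now put $u\sim v$ if $(u,v)$ lies in a link between fibers of $\mathcal L$, or if neither node lies in a fiber of $\mathcal L$. This is a definable equivalence relation with at least $b$ classes. By (2) and the previous argument, the basis relation of a pair $u\not\sim v$ depends only on the two fibers. So $\sim$ is a splitting. It is found in polynomial time by forming the relations $E_X\circ R\circ E_Y$. ∎

## Proof of Theorem 2

We first record how a spread block system is broken.

**Lemma 11.** Let a block system of $X$ be spread, with matrix $M$ on $X\times Y$. Suppose that, after adding node labels, any two nodes of $Y$ in the same fiber have equal columns. Then every block is a union of fibers.

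*Proof.* For each new fiber $Z\subseteq Y$, the vector $M\mathbf 1_Z$ is constant on fibers. It is $|Z|$ times a column of $M$, and every column arises in this way. So nodes of $X$ in the same fiber have equal rows. ∎

### Small Fibers

We use the following result of Babai (2016; 2019). Given generators of a permutation group $\Gamma$ on $N$ points and a string $z$ on these points, one can compute in time $2^{(\log N)^{O(1)}}$ a string in the $\Gamma$-orbit of $z$ that depends only on the orbit and the generators. One can also compute the coset of elements that map $z$ to this string.

**Lemma 12.** If all fibers have at most $d^2$ nodes, then one can compute in time $n^{O(1)}2^{(\log 2d)^{O(1)}}$ an ordering whose matrix depends only on the isomorphism type of the graph.

*Proof.* We refine a coset step by step, as Babai and Luks (1983) do. Assign consecutive intervals $I_1,\dots,I_r$ of positions to the fibers, in their invariant order. The orderings that respect this assignment form a coset $\Gamma\pi$ of $\Gamma=\prod_i\operatorname{Sym}(I_i)$.

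Process the pairs $(i,j)$ in turn. The ordering $\pi$ writes a string of labels on $I_i\times I_j$, a set of at most $d^4$ points on which $\Gamma$ acts. Compute the canonical string for this action. Use the lexicographically first strong generating set of $\Gamma$, so that the generators depend only on the group. Then replace $\Gamma\pi$ by the coset of its orderings that write the canonical string. Generating sets and preimages of cosets take polynomial time (Seress 2003).

By induction, $\Gamma$ and the set of matrices produced by $\Gamma\pi$ depend only on the isomorphism type. At the end, this set has one element. ∎

### The Scheme

To order a graph $K$, compute its fibers. If all have at most $d^2$ nodes, apply Lemma 12. Otherwise apply Theorem 1 and continue according to its output.

*Splitting.* Order each part recursively. Sort the parts by their resulting matrices and concatenate them.

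*Block system of $X$.* Choose a sequence of $j$ blocks as described next. Label the nodes of each chosen block with its first position in the sequence, and recurse. We call this a *move*.

- If the system is short, let $j=b$ and list all blocks.
- Otherwise it is spread. Let $j=\lceil2b^{3/4}\ln|X|\rceil$, and choose the blocks so that any two distinct columns of $M$ differ on one of them.

In the second case, each pair of distinct columns differs on at least a $b^{-3/4}$ fraction of the blocks. A greedy choice thus leaves at most $\binom{|X|}{2}\exp(-jb^{-3/4})<1$ pairs unseparated. After the move, the vector $M^\top\mathbf 1_B$ is constant on fibers for every chosen block $B$, so Lemma 11 applies.

In both cases, every block is a union of fibers after the move. Each move increases the total number of fibers, and each splitting increases the number of parts. So there are $O(n)$ recursive calls, and the time bound follows.

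### The Overhead

Give a move the cost $j\ln b$. In both cases this is $O(|X|^{19/20})$. Let $\operatorname{cost}(K)$ be the largest total cost of a run on $K$, over all sequences of blocks that satisfy the conditions above. Let $\operatorname{Out}(K)$ be the set of matrices returned on inputs isomorphic to $K$.

We show by induction that $\ln|\operatorname{Out}(K)|\le\operatorname{cost}(K)$.

- If Lemma 12 is applied, there is one output.
- For a splitting, the multiset of isomorphism types of the parts is invariant. The output is determined by the matrices of the parts, because the labels between parts are fixed by the fiber numbers. So $|\operatorname{Out}(K)|$ is at most the product of the corresponding numbers for the parts, while the costs add.
- For a move, the block system is invariant. So the recursive call receives one of at most $b^j$ isomorphism types.

Finally, distribute the cost of each move evenly over $X$. Each node pays $O(|X|^{-1/20})$. The moved fibers that contain a given node have more than $d$ nodes, and each has at most half the size of the previous one. So a node pays $O(d^{-1/20})$ in total, and $\operatorname{cost}(G)=O(nd^{-1/20})$.

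Taking $d=\lceil 2^{20(\log n)^c}\rceil$ with $c$ small enough gives polynomial time. ∎

Babai's algorithm only affects the rate. Replacing it in Lemma 12 by enumeration of $\operatorname{Sym}(I_i)\times\operatorname{Sym}(I_j)$ allows $d=\lceil(\log n)^{1/3}\rceil$, which still gives overhead $2^{o(n)}$.

## Proof of Theorem 4

In this section, "identified" refers to the $2$-FWL. We need one lemma for splittings and one for block systems.

**Lemma 13.** Let $y$ be a node labeling that is constant on the fibers of $K$. Let $\sim$ be a definable equivalence relation, possibly with one class, such that the label of each pair $u\not\sim v$ is a function of $(y(u),y(v))$. If $(K[C],y)$ is identified for every class $C$, then $K$ is identified.

*Proof.* Let $H$ be indistinguishable from $K$, and consider their common stable coloring. The color of a pair determines its label, the colors of its endpoints and of its transpose, and the multiset in the update rule. This holds in the same way in both graphs.

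Transfer $y$ and $\sim$ to $H$ along the colors. Then $\sim$ is an equivalence relation on $H$, and the labels between its classes follow the same function of $y$.

Run the $2$-FWL separately on each class, with the labels $y$. For $u\sim v$, the color of $(u,v)$ in round $t$ of this run is a function of its stable color in the whole graph, and the function is the same for $K$ and $H$. This follows by induction on $t$, by restricting the multiset in the update rule to the nodes $w\sim u$.

The color of a diagonal pair in round $t+2$ determines the histogram of its class in round $t$. So nodes of $K$ and $H$ with equal stable colors lie in indistinguishable classes, and these classes are isomorphic by assumption. It follows that $K$ and $H$ have equally many classes of each isomorphism type. The union of isomorphisms between matched classes preserves $y$, and hence also the labels between classes. ∎

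**Lemma 14.** Consider a short or spread block system with block size $s$, and let $Q=\lceil2s^{15/16}\rceil$. One can compute in deterministic polynomial time a code $\ell(B)\in\{0,\dots,Q-1\}^{16}$ for each block $B$, with the following property. If node labels are added so that no fiber meets two blocks with different codes, then every block is a union of fibers.

*Proof.* If the system is short, then $b\le2^{16}s^{15}\le Q^{16}$, and we use distinct codes.

If it is spread, choose the codes independently and uniformly from $\{0,1\}^{16}$. Erdős (1945) showed that a linear form with $\delta\ge1$ nonzero coefficients in independent uniform bits takes any given value with probability at most $\binom{\delta}{\lfloor\delta/2\rfloor}2^{-\delta}\le\delta^{-1/2}$. Two distinct columns $y,y'$ differ on $\delta\ge p^{1/4}$ blocks. Therefore

$$\Pr\Big[\sum_B M(B,y)\,\ell(B)=\sum_B M(B,y')\,\ell(B)\Big]\le\delta^{-8}\le p^{-2}.$$

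The expected number of colliding pairs among the $p$ distinct columns is less than $1/2$. The method of conditional expectations finds codes with no collision. It runs in polynomial time, because the entries of $M$ are polynomially bounded integers and each conditional probability can be computed by dynamic programming.

Now suppose that $\ell$, viewed as a function on $X$, is constant on the new fibers. Then so is $M^\top\ell$. Nodes of $Y$ in the same fiber thus have equal columns, and Lemma 11 applies. ∎

### Construction of the Labels

First build a recursion tree, starting from $G$. If all fibers of the current graph $K$ are singletons, stop. Otherwise apply Theorem 1 with $d=1$. For a splitting, recurse on the parts. For a block system, compute the codes of Lemma 14, give the blocks distinct new labels, and recurse on the resulting graph $K'$. We again call this a move. The labels added in the tree are auxiliary and are not output.

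For a move on $X$ with block size $s$, let $\bar\ell$ be the mean of its codes, and define

$$\Delta(v)=\begin{cases}\dfrac{2}{s}\big(\ell(B)-\bar\ell\big)&\text{if }v\text{ lies in the block }B,\\[4pt]0&\text{if }v\notin X.\end{cases}$$

Let $z\colon V\to\mathbb Q^{16}$ be the sum of these functions over all moves.

Fix a move on $X$. The function of an earlier move on the same branch is constant on $X$. The function of a later move has sum zero and is supported inside one block or outside $X$. Moves on other branches do not touch $X$. So any two blocks $B,B'$ of the fixed move satisfy

$$\sum_{v\in B}z(v)-\sum_{v\in B'}z(v)=2\big(\ell(B)-\ell(B')\big).\tag{3}$$

Each coordinate of $\Delta(v)$ has absolute value at most $2(Q-1)/s<4s^{-1/16}$. The block sizes of successive moves that contain $v$ shrink by a factor of at least two. Hence

$$\|z(v)\|_\infty<4\sum_{i\ge0}2^{-i/16}<95 .$$

It remains to round. Any two blocks in the tree are nested or disjoint, so we can list the nodes as $v_1,\dots,v_n$ with every block an interval. Put $P_i=z(v_1)+\dots+z(v_i)$, and set, coordinatewise,

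$$x(v_i)=\lfloor P_i\rfloor-\lfloor P_{i-1}\rfloor .$$

This changes each coordinate of the sum over any interval by less than $1$. So $x(v)\in\{-95,\dots,95\}^{16}$, which fits in $128$ bits. By (3), two blocks of one move with different codes have different sums of $x$.

### Correctness

We show, from the leaves upward, that $(K,x)$ is identified for every graph $K$ in the tree. Here $x$ is restricted to the nodes of $K$.

At a leaf, all fibers are singletons. Matching nodes of equal color then gives an isomorphism to any indistinguishable graph.

At a splitting, apply Lemma 13 to $(K,x)$, with $y$ the fiber numbers of $K$.

At a move, the block system is definable in $(K,x)$, and $x$ is constant on the fibers of $(K,x)$. So the sum of $x$ over the block of a node is constant on these fibers. No fiber therefore meets two blocks with different codes. By Lemma 14, the auxiliary labels $y$ that turn $K$ into $K'$ are constant on the fibers of $(K,x)$. Since $(K',x)$ is identified, Lemma 13 with a single class shows that $(K,x)$ is identified.

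The construction is deterministic and takes polynomial time. To bound its overhead, first reorder $G$ by Theorem 2. The isomorphism type of $(G,x)$ is then a function of the reordered matrix, so the bound of Theorem 2 applies. ∎

## Proofs of Propositions 5, 6, and 7

*Proof of Proposition 5.* Suppose that the labels have $\beta$ bits and $2^{3\beta}<n/3$. Then two triangles carry the same labels $a_1,a_2,a_3$. Replace them by a hexagon labeled $a_1,a_2,a_3,a_1,a_2,a_3$. The $1$-WL does not distinguish the new graph from $(G,x)$, and the two are not isomorphic. ∎

*Proof of Proposition 6.* We use a standard variant of the construction of Cai, Fürer, and Immerman (1992). The base graph consists of $t$ cliques of size $k+1$, with one edge between consecutive cliques.

The graph $H_\emptyset$ has a node $(v,S)$, labeled $v$, for every base vertex $v$ and every even set $S$ of edges at $v$. Nodes $(v,S)$ and $(w,T)$ are adjacent if $vw$ is a base edge that lies in both or neither of $S,T$. For a base vertex $r$, the graph $H_r$ is defined in the same way, with odd sets at $r$.

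In $H_\emptyset$, the nodes $(v,\emptyset)$ form a copy of the base graph. A copy with one node of each label in $H_r$ would give an edge set with exactly one vertex of odd degree. So $H_\emptyset\not\simeq H_r$. For a base edge $rr'$, toggling this edge in the sets at $r$ and $r'$ is an isomorphism $\tau\colon H_{r'}\to H_r$. So all the graphs $H_r$ are isomorphic.

Suppose that the random labels are all zero over one clique, and let $r_0$ lie in it. Give $H_\emptyset$ and $H_{r_0}$ the same labels elsewhere. We claim that Duplicator wins the bijective $k$-pebble game.

She maintains a vertex $r$ of the clique with no pebble over it, and an isomorphism $\varphi\colon H_r\to H_{r_0}$ that fixes all nodes outside the clique. Every pebbled pair has the form $(u,\varphi(u))$. Since $H_\emptyset$ and $H_r$ agree away from $r$, the position is a partial isomorphism.

When a pebble is lifted, she picks another unpebbled vertex $r'$ of the clique. She plays $\varphi\circ\tau$ on the nodes over $r$ and $\varphi$ on all others. If Spoiler chooses a node over $r$, she replaces $(r,\varphi)$ by $(r',\varphi\circ\tau)$. This preserves the invariant and proves the claim.

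The event that clique $i$ is the first with all-zero labels has the same probability in both graphs. The isomorphisms between the graphs $H_r$ preserve this event and the law of the labels. By the claim, the conditional laws of the $k$-WL class agree.

At most $a=(k+1)2^{k+1}$ nodes lie over each clique, so $t\ge n/a$. With $\beta\le(\log_2n)/(3a)$ bits, the total variation distance is therefore at most

$$(1-2^{-a\beta})^t\le\exp(-n^{2/3}/a).$$

Take $\varepsilon=1/(3a)$. ∎

*Proof of Proposition 7.* It suffices to test isomorphism of connected simple graphs $G,H$ with $m$ nodes. Choose $t=m^{O(1)}$ so that $\omega(tm)<2^t$. Let $G_i$ and $H_i$ be copies in which all nodes are labeled $i$. Run the scheme on the disjoint union of $G_1,\dots,G_t$ and on that of $H_1,\dots,H_t$.

If every $G_i$ had two possible output matrices, then varying the input orders of the components independently would give $2^t$ outputs. So some $G_i$ has only one. Hence $G\simeq H$ if and only if $G_i$ and $H_i$ receive the same matrix for some $i$. ∎
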